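# Undecidable Thresholds and Conditionally Optimal Bounds for the Capacity of Synchronization Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to evaluate the capacity of a memoryless channel with synchronization errors, in which each input letter is independently replaced by a random string. The block bounds of Fertonani and Duman approximate this capacity to any accuracy, at a cost exponential in the block length. We prove three limits on what any other method can do for the whole class. First, when one noisy letter is added to a noiseless channel with eight letters, it is undecidable whether the capacity increases. Second, the capacity of these nine-letter channels has no finite-letter formula, in the sense that it cannot be defined from the transition probabilities by real arithmetic, exponentiation, and quantifiers. Third, for a channel given by a table of $s$ bits, the block bounds reach an error of $(\log s)/L$ in time $s^{O(L)}$, and, assuming the exponential time hypothesis, time $s^{\Omega(L)}$ is necessary for every large fixed $L$. Under the same hypothesis, even an accuracy of one bit needs quasi-polynomial time. The third result uses growing input alphabets, and none of the three concerns the binary deletion channel taken alone. For that channel, we prove the conjecture of Fertonani and Duman on blocks with exactly one deletion.

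## I. Introduction

We consider a channel with a finite input alphabet $\mathcal X$ and a finite output alphabet $\mathcal Y$. Each transmitted letter $a$ is replaced, independently of all others, by a random string $Y_a$ over $\mathcal Y$ of length at most $\ell$. The receiver observes the concatenation of these strings without their boundaries, and $Y_x$ denotes its observation when the word $x$ is sent. Deletions, insertions, and substitutions are all special cases. Let

$$
F_L=\max_{P(\mathbf X)} I(\mathbf X;\mathbf Y),\qquad C=\lim_{L\to\infty}\frac{F_L}{L},\tag{1}
$$

where the maximum is over the distributions of an input of $L$ letters and logarithms are in base two. Dobrushin [1] proved that $C$ is the operational capacity, provided that no letter is always deleted.

When every $Y_a$ has length one, $C=F_1$, and the Blahut–Arimoto algorithm (BAA) [2], [3] approximates it in polynomial time. No such formula or algorithm is known in the presence of synchronization errors (see the survey [4]). Fertonani and Duman [5] made (1) into a numerical method for the deletion channel. They revealed block boundaries through a genie and ran the BAA on the resulting memoryless channel. The method was extended to other errors in [6] and to longer blocks in [7], [8]. Its cost grows exponentially with the block length, which stopped the computations of [5] at $L=17$. Different finite tests have since located the binary deletion capacity to within a hundredth of a bit [9]. It is thus natural to ask whether the exponential cost can be avoided, and whether some finite expression could replace (1).

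Few negative results bear on these questions. Ahlswede and Wolfowitz [10] showed that the order of the error of $F_L/L$ cannot be improved in general (see [4, Sec. 2]). This limits one sequence of bounds and leaves other algorithms untouched. The closest results that we know concern finite-state channels. Elkouss and Pérez-García [11] used probabilistic automata to show that their capacity cannot be approximated by any algorithm. Related results appear in [12], and Agarwal [13] deduced that a class of finite-letter formulas cannot exist for those channels. These arguments cannot carry over to Dobrushin's channels, whose capacity can always be approximated and which have no state on which to run an automaton.

This paper answers both questions in the negative for Dobrushin's class.

- It is undecidable whether $C>3$, for channels with eight noiseless letters and one noisy letter (Theorem 1).
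- For such channels, even with a fixed set of output strings, $C$ has no finite-letter formula, in a sense made precise in Section IV (Theorem 2).
- Under the exponential time hypothesis (ETH), the block method is optimal up to a constant factor in the exponent of its running time, at error $(\log s)/L$ for tables of $s$ bits and large fixed $L$. The hard channels have growing input alphabets (Theorem 3).

The common idea is that the uncertainty about a boundary can act as a memory. Two parsings of the same output may disagree over many consecutive letters. The offset between them then evolves like the state of a machine driven by the input, and the behavior of that machine shows in the mutual information. By a separate argument, we also prove Conjecture 2 of [5], which concerns the binary channel with exactly one deletion (Theorem 4).

Section II builds the auxiliary channel used in Sections III and IV. Section V treats the running time, and Section VI discusses the scope of the results. Section VII contains the proof of the conjecture, and Section VIII concludes the paper.

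## II. An Auxiliary Channel with One Noisy Letter

We begin with the block bounds of [1], [5], written for a general channel.

**Lemma 1.** For every $L\ge1$,

$$
\frac{F_L-\log(L\ell+1)}{L}\le C\le\frac{F_L}{L}.\tag{2}
$$

To see this, cut the input into blocks of $L$ letters and tell the receiver the output length of each block. The channel becomes memoryless with capacity $F_L$ per block, which gives the upper bound. The revealed lengths have entropy at most $\log(L\ell+1)$ per block. Removing them from the output produced by independent optimal blocks gives the lower bound. ∎

In the rest of this section, $\mathcal Y=\{0,\dots,7\}$ and $\mathcal X=\mathcal Y\cup\{\star\}$. The eight letters of $\mathcal Y$ are received without error, so $C\ge3$. For an input word $x$, define the gain

$$
G(x)=3\,E|Y_x|-H(Y_x)-3|x|.
$$

The next lemma is a form of the Kuhn–Tucker condition for capacity.

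**Lemma 2.** We have $C>3$ if and only if $G(x)>0$ for some word $x$.

Suppose first that $G\le0$ on all words. Since $H(\mathbf Y)\le H(|\mathbf Y|)+3E|\mathbf Y|$, we get $F_L\le 3L+\log(L\ell+1)$, and so $C\le3$.

Now let $G(x)>0$. Let $P_0$ be the law of a string over $\mathcal Y$ whose length is uniform on $\{0,\dots,\ell|x|\}$ and whose symbols are independent and uniform. Let $\mathbf X$ be the concatenation of $n$ independent words, each equal to $x$ with probability $\rho$ and drawn from $P_0$ otherwise. The output of one word has law $P_\rho=(1-\rho)P_0+\rho P_{Y_x}$. Since $P_0$ is positive on the support of $Y_x$, we have $D(P_\rho\|P_0)=O(\rho^2)$.

Let $Q$ be the law of $\mathbf Y$ when $\rho=0$. Then $Q(y)\le8^{-|y|}$, and data processing gives

$$
H(\mathbf Y)=E[-\log Q(\mathbf Y)]-D(P_{\mathbf Y}\|Q)\ge 3E|\mathbf Y|-nD(P_\rho\|P_0).
$$

Given $\mathbf X$, the output is independent of the division of $\mathbf X$ into words. Thus $H(\mathbf Y|\mathbf X)\le n\rho H(Y_x)$, and

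$$
I(\mathbf X;\mathbf Y)\ge 3E|\mathbf X|+n\big[\rho G(x)-O(\rho^2)\big].
$$

On the other hand, conditioning on $|\mathbf X|$ and using (2) gives $I(\mathbf X;\mathbf Y)\le C\,E|\mathbf X|+O(\log n)$. We fix a small $\rho$ and let $n\to\infty$ to obtain $C>3$. ∎

We now specify the noisy letter. Take a set of *states* $\{1,\dots,T\}$, and give each state $t$ a *type* $c(t)\in\{0,1\}$. With $c=c(t)$ and $\bar c=1-c$, define the left and right *fillers*

$$
\mathsf l_t=(\bar c\,c)^t,\qquad \mathsf r_t=(c\,\bar c)^t,
$$

and let $\mathsf l_0$ and $\mathsf r_0$ be empty. Let $\mathcal S=\{4,5,6,7\}$.

When $\star$ is sent, the channel draws a *label* $\lambda$ from a finite prefix-free set of nonempty words over $\mathcal S$. The label determines a *mode* $(t,t')\in\{0,\dots,T\}^2$, whose distribution we denote by $\pi(t,t')$. The channel also draws an independent fair bit $U$, and outputs

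$$
Y_\star=\begin{cases}\lambda, & U=0,\\ \mathsf l_t\,\lambda\,\mathsf r_{t'}, & U=1.\end{cases}
$$

The letter is *active* if its mode is not $(0,0)$. The output of a single active letter reveals $U$, so $H(Y_\star)=H(\lambda)+P(\text{active})$.

A word $b$ over $\mathcal Y$ *passes* the state $t$ if $\mathsf r_t\,b=b\,\mathsf l_t$. We need two facts about this relation. The one-letter word $c(t)$ passes $t$. Moreover, every word that passes $t$ is nonempty and begins with $c(t)$, as one sees by comparing first symbols.

**Lemma 3.** Let $x=b_0\star b_1\star\cdots\star b_n$, where the $b_i$ are possibly empty words over $\mathcal Y$. Then

$$
G(x)=nG(\star)+\sum_{1\le i<j\le n}2^{-(j-i)}\sum_{q_i,\dots,q_{j-1}}\pi(0,q_i)\,\pi(q_i,q_{i+1})\cdots\pi(q_{j-1},0),\tag{3}
$$

where each $q_k$ ranges over the states passed by $b_k$.

Write $\lambda_i$, $(t_i,t_i')$, and $U_i$ for the variables of the $i$-th noisy letter. Fillers contain no symbol of $\mathcal S$. The symbols of $\mathcal S$ in $Y_x$ are therefore those of $b_0$, then $\lambda_1$, then those of $b_1$, and so on. The $b_i$ are known and the labels are prefix-free, so every label and its place in $Y_x$ can be recovered. Hence $Y_x$ is equivalent to the list of labels together with the *gaps* before, between, and after them. The gap between $\lambda_i$ and $\lambda_{i+1}$ is shown in Table I.

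**Table I.** The gap between two consecutive labels.

| $(U_i,U_{i+1})$ | Gap | Length in excess of $b_i$ |
|---|---|---|
| $(0,0)$ | $b_i$ | $0$ |
| $(1,0)$ | $\mathsf r_{t_i'}\,b_i$ | $2t_i'$ |
| $(0,1)$ | $b_i\,\mathsf l_{t_{i+1}}$ | $2t_{i+1}$ |
| $(1,1)$ | $\mathsf r_{t_i'}\,b_i\,\mathsf l_{t_{i+1}}$ | $2t_i'+2t_{i+1}$ |

Call this gap *open* if $t_i'=t_{i+1}\ne0$, the word $b_i$ passes this state, and $U_i\ne U_{i+1}$. Given the labels, an open gap reveals exactly that $U_i\ne U_{i+1}$. Any other gap reveals exactly the products $t_i'U_i$ and $t_{i+1}U_{i+1}$. The two outer gaps reveal $t_1U_1$ and $t_n'U_n$.

Divide the active letters into maximal chains joined by open gaps. The bits $U$ alternate along a chain, which leaves two candidates for them. Both are consistent with $Y_x$ exactly when the first letter of the chain has $t=0$ and the last has $t'=0$. Such a chain contains at least two letters, and we call it *closed*.

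Given $Y_x$, the bits of the active letters are uniform on their consistent values, so each closed chain hides exactly one bit. It follows that

$$
H(Y_x)=nH(Y_\star)-E[\text{number of closed chains}].
$$

The $(i,j)$ term of (3) is the probability that the noisy letters $i,\dots,j$ form a closed chain. Expected lengths are additive, and (3) follows. ∎

The sum in (3) is a sum of matrix products, and we now use it to simulate a weighted automaton. Given $\mathbf u,\mathbf v\in\mathbb R^m$ and $\mathbf A_0,\mathbf A_1\in\mathbb R^{m\times m}$, let

$$
\phi(w)=\mathbf u^{\mathsf T}\mathbf A_{w_1}\cdots\mathbf A_{w_l}\mathbf v,\qquad w\in\{0,1\}^l.
$$

We say that the series $\phi$ is *delimited* if it vanishes on every word that is not of the form

$$
00\,1^{j_1}0\,1^{j_2}0\cdots0\,1^{j_h}\,00,\qquad h\ge1,\quad j_1,\dots,j_h\ge1.\tag{4}
$$

Any square matrices $\mathbf B_1,\dots,\mathbf B_k$ and vectors $\mathbf u_0,\mathbf v_0$ give a delimited series. Its value on (4) is $\mathbf u_0^{\mathsf T}\mathbf B_{j_1}\cdots\mathbf B_{j_h}\mathbf v_0$ when all $j_i\le k$, and zero otherwise. To obtain it, take a deterministic automaton that recognizes these words and counts the length of the current run of ones. In its two transition matrices, replace each transition that ends a run of $j$ ones by the block $\mathbf B_j$, and every other transition by an identity block. Then place $\mathbf u_0$ at the initial state and $\mathbf v_0$ at the accepting state.

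Multiplying $\mathbf u$, $\mathbf v$, $\mathbf A_0$, and $\mathbf A_1$ by a power of $1/2$ does not change the signs of $\phi$. We may thus assume that all entries of $\mathbf u$, $\mathbf A_c$, and $\mathbf A_c\mathbf v$ lie in $[-1/2,1/2]$.

Take $T=4m$ states, indexed in any order by triples $(i,\sigma,c)$ with $i\in\{1,\dots,m\}$, $\sigma=\pm1$, and type $c\in\{0,1\}$. For $0<\eta\le1/(24m^2)$, set

$$
\begin{aligned}
\pi\big(0,(i,\sigma,c)\big)&=\eta\,(1-m\eta+\sigma u_i),\\
\pi\big((i,\sigma,c),(i',\sigma',c')\big)&=\eta\,\big(1+\sigma\sigma'\mathbf A_c(i,i')\big),\\
\pi\big((i,\sigma,c),0\big)&=\eta\,\big(1+\sigma(\mathbf A_c\mathbf v)_i\big).
\end{aligned}\tag{5}
$$

These numbers are nonnegative and their sum is at most $24m^2\eta$. The remaining probability goes to the mode $(0,0)$. Adding a constant background to turn signed weights into probabilities is a device due to Turakainen [14].

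**Lemma 4.** Let $\phi$ be delimited, let the modes have the distribution (5), and suppose that

$$
G(\star)=-m\eta^2.\tag{6}
$$

Then $C>3$ if and only if $\phi(w)>0$ for some word $w$.

Consider first $x=\star z_1\star z_2\cdots z_{n-1}\star$, where each $z_k$ is the single letter $0$ or $1$. The letter $z_k$ passes exactly the states of type $z_k$.

Fix $i<j$, and put $l=j-i$ and $w=z_i\cdots z_{j-1}$. We expand the product in (3) and sum over the $l$ signs. Only two terms survive, namely the one that takes the unsigned part of every factor and the one that takes the signed part of every factor. Each is multiplied by $2^l$. After summing over the remaining indices, the $(i,j)$ term equals

$$
\eta^{l+1}\big[(1-m\eta)m^l+\phi(w)\big].
$$

Let $a_l=\eta(1-m\eta)(m\eta)^l$, so that $\sum_{l\ge1}a_l=m\eta^2$. By (3) and (6),

$$
G(x)=-\sum_{l\ge1}\min(l,n)\,a_l+\sum_{w}\eta^{|w|+1}\phi(w),\tag{7}
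$$

where $w$ ranges over all occurrences of nonempty factors of $z_1\cdots z_{n-1}$.

Suppose that $\phi\le0$ everywhere. Then (7) is nonpositive. For a general input $b_0\star\cdots\star b_n$, put $z_k=0$ if $b_k$ begins with $0$, and $z_k=1$ otherwise. Every state passed by $b_k$ is passed by $z_k$, and the terms of the sum in (3) are nonnegative. The gain of the general input is therefore at most (7), and Lemma 2 gives $C=3$.

Suppose instead that $\phi(w)>0$. Then $w$ has the form (4), and we write $w=w'00$. Take $z_1\cdots z_{n-1}=(w')^N00$. Its only factors of the form (4) are $N$ copies of $w$. The second sum in (7) thus grows linearly with $N$, while the first is at most $\sum_l l\,a_l<\infty$. Hence $G(x)>0$ for large $N$, and Lemma 2 gives $C>3$. ∎

It remains to choose labels for which (6) holds exactly.

**Lemma 5.** Conditions (5) and (6) can be met in each of the following ways.

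(a) If $\mathbf u,\mathbf v,\mathbf A_0,\mathbf A_1$ have dyadic rational entries, one can compute from them a suitable channel in which all nonzero transition probabilities are powers of $1/2$.

(b) For fixed $m$ and real entries, one can use a fixed $\eta$ and a fixed finite set of output strings. The transition probabilities are then determined from the entries by equations that involve only arithmetic and logarithms.

Fix $e_0$ with $4^{e_0}\ge24m^2$, and let $\eta=4^{-J-e_0}$ for a large integer $J$. Then $P(\text{active})\le4^{-J}$. The label is a concatenation $\lambda=\lambda'\lambda''$ of two independent words, each drawn from a prefix-free set.

To produce $\lambda'$, draw uniform symbols from $\mathcal S$ until one differs from $7$, in which case the mode is $(0,0)$. If the first $J$ symbols all equal $7$, append instead a word of $e$ symbols that selects the mode.

- In case (a), the numbers $4^J\pi(t,t')$ are multiples of $4^{-e}$ for some $e=J+O(1)$. We take the appended word uniform on $\mathcal S^e$, and assign the right number of its values to each active mode.
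- In case (b), we fix $e$ with $4^e\ge(T+1)^2$. We use one word for each mode, with the probability required by (5).

Write $g(\lambda)=3E|\lambda|-H(\lambda)$. The two fillers have expected total length $\sum\pi(t,t')(t+t')$. Condition (6) is therefore equivalent to $g(\lambda'')=\delta$, where

$$
\delta=3-m\eta^2-g(\lambda')-3\sum_{t,t'}\pi(t,t')(t+t')+P(\text{active}).
$$

We have $g(\lambda')=\sum_{j<J}4^{-j}+O(e4^{-J})$. Thus $\delta\to5/3$ as $J\to\infty$, and in case (b) the convergence is uniform in the entries. We fix $J$ so that $3/2\le\delta\le2$.

In case (b), let $\lambda''$ be one symbol of $\mathcal S$ with distribution $(1-3\epsilon,\epsilon,\epsilon,\epsilon)$. Exactly one $\epsilon\in[0,1/4]$ gives it entropy $3-\delta$, as required.

In case (a), $g(\lambda')=E|\lambda'|$, and $\delta$ is a dyadic rational. Choose $K\ge1$ such that $4^K\delta$ is an integer. The sums $\sum_{j=1}^K n_j4^{K-j}$ with $n_j\in\{1,2,3,4\}$ cover all integers from $(4^K-1)/3$ to $4(4^K-1)/3$. We can therefore write

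$$
\delta=1+\sum_{j=1}^K n_j4^{-j}.
$$

Take a complete quaternary tree whose internal nodes are the root and $n_j$ nodes at each depth $j\le K$. It exists because $1\le n_j\le4$. Let $\lambda''$ be the path from the root to a leaf, drawn with uniform symbols. Then $H(\lambda'')=2E|\lambda''|$, and $g(\lambda'')=E|\lambda''|=\delta$. Every output of $\star$ has probability $4^{-|\lambda|}$ or half of that. ∎

## III. The First Impossibility Result

In this section, we show that the exact value of the capacity cannot be compared with an integer by any algorithm.

**Theorem 1.** Consider the channels with eight noiseless letters and one noisy letter, whose nonzero transition probabilities are powers of $1/2$. No algorithm decides, from the table of such a channel, whether $C=3$ or $C>3$.

We reduce from Post's correspondence problem, which is undecidable [15]. An instance consists of pairs $(g_1,h_1),\dots,(g_k,h_k)$ of nonempty words over $\{1,2\}$. The question is whether $g_{j_1}\cdots g_{j_n}=h_{j_1}\cdots h_{j_n}$ for some nonempty sequence of indices. We use the matrix encoding that is standard for probabilistic automata (see [16]).

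Read words as integers in base three, and note that distinct words have distinct values. If the two concatenations have values $a$ and $b$, appending the pair $j$ multiplies the row vector $(a,b,1)$ by an integer matrix $\mathbf M_j$. The quantity $1-(a-b)^2$ is a linear function of $(a,b,1)\otimes(a,b,1)$. With $\mathbf B_j=\mathbf M_j\otimes\mathbf M_j$, we thus have integer vectors $\mathbf u_0,\mathbf v_0$ for which

$$
\mathbf u_0^{\mathsf T}\mathbf B_{j_1}\cdots\mathbf B_{j_n}\mathbf v_0=1-(a-b)^2.
$$

This number is positive exactly when the sequence solves the instance. We form the corresponding delimited series, rescale it, and apply Lemma 5(a). By Lemma 4, the resulting channel has $C>3$ exactly when the instance has a solution. ∎

Writing each output symbol as three bits does not change the capacity, so the theorem also holds with a binary output alphabet.

The theorem limits converse proofs in particular. If $C>3$, the lower bound in (2) eventually shows it. Hence the channels with $C=3$ cannot be listed by an algorithm, since otherwise we could decide between the two cases. Any family of valid upper-bound proofs that a machine can list must therefore fail to prove $C\le3$ for some channel of capacity exactly $3$. This applies, for example, to the set of all proofs in a sound, effectively axiomatized theory.

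## IV. The Second Impossibility Result

In this section, we rule out finite-letter formulas. A function is *definable* if its graph is described by a finite first-order formula over the real numbers that uses $+$, $\times$, $<$, $\exp$, and arbitrary real constants.

The notion covers every expression obtained from the transition probabilities by finitely many arithmetic operations, logarithms, entropies, and suprema or infima over distributions on finite sets. In particular, it covers every finite-letter formula whose auxiliary alphabets have bounded size. Wilkie [17] proved that every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Theorem 2.** There is a finite set $\mathcal O$ of strings over $\{0,\dots,7\}$ with the following property. For the channel with eight noiseless letters and one noisy letter whose output lies in $\mathcal O$, the capacity is not a definable function of the distribution of $Y_\star$.

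For $\theta\in[0,1]$, take $k=1$ and

$$
\mathbf B_1=\operatorname{diag}(1,4,16),\qquad \mathbf u_0=(-2,\,3\theta,\,-\theta^2)^{\mathsf T},\qquad \mathbf v_0=(1,1,1)^{\mathsf T}.
$$

Then

$$
\mathbf u_0^{\mathsf T}\mathbf B_1^{\,n}\mathbf v_0=(4^n\theta-1)(2-4^n\theta).
$$

We form the delimited series and rescale it by a factor that does not depend on $\theta$. Lemma 5(b) gives a family of channels $W_\theta$ with a common finite set $\mathcal O$ of outputs for $\star$, and the map $\theta\mapsto W_\theta$ is definable. By Lemma 4,

$$
\{\theta\in[0,1]:C(W_\theta)>3\}=\bigcup_{n\ge1}\big(4^{-n},\,2\cdot4^{-n}\big).
$$

If the capacity were definable, this set would be definable as well. It has infinitely many connected components, which contradicts Wilkie's theorem. ∎

## V. The Third Impossibility Result

In this section, we turn to approximation. A channel is given by a table that lists, for every letter, its possible output strings in full and their probabilities as fractions. Let $s\ge4$ be the number of bits in the table. Then $|\mathcal X|\le s$, $\ell\le s$, and $C\le\log s$. The ETH states that, for some $\epsilon>0$, the satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $O(2^{\epsilon n})$.

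**Theorem 3.**

(a) For $1\le L\le s$, the block bounds (2) and the BAA approximate $C$ to within $(\log s)/L$ in time $s^{O(L)}$.

Assume the ETH. There is a constant $\gamma>0$ such that the following statements hold, even for channels with binary output.

(b) For every sufficiently large fixed $L$, no algorithm approximates $C$ to within $(\log s)/L$ in time $O(s^{\gamma L})$.

(c) No algorithm approximates $C$ to within $\max\{1,\tfrac15\log\log s\}$ in time $O(s^{\gamma\log s/\log\log s})$.

Part (a) is the method of [5] with its cost written out. Use blocks of $3L$ letters. The interval in (2) then has half-width at most $\log(4s^2)/(6L)\le2\log s/(3L)$. The block channel has a transition matrix of size $s^{O(L)}$. Started from the uniform distribution, the BAA is within $3L\log s/j$ of $F_{3L}$ after $j$ iterations [3], so $6L$ iterations suffice. An error in the logarithms of the input probabilities grows by a factor of at most four per iteration, so a working precision polynomial in $s$ is enough.

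For (b) and (c), we need a second auxiliary channel. Let $p$ be a prime and let $\mathbb G=\mathbb F_p^D$. Let $\{R_a:a\in\mathcal A\}$ be a finite family of subspaces of $\mathbb G\times\mathbb G$. A *trajectory* of a word $a_1\cdots a_n$ is a sequence $(\chi_0,\dots,\chi_n)$ with $(\chi_{i-1},\chi_i)\in R_{a_i}$ for all $i$. The trajectories form a vector space, whose dimension we denote by $\Delta(a_1\cdots a_n)$. Put

$$
\Theta=\limsup_{n\to\infty}\frac1n\max_{a_1,\dots,a_n}\Delta(a_1\cdots a_n).
$$

**Lemma 6.** There is a binary-output channel for which

$$
\Theta\log p\le C\le\Theta\log p+D\log(1+1/p).\tag{8}
$$

Its table has at most $|\mathcal A|\,p^{O(D)}$ bits, and can be written in time polynomial in this bound.

Let $B=p(p+1)$. For $g\in\{0,\dots,p-1\}^D$, let $[g]$ be the integer whose base-$B$ digits are the coordinates of $g$. The input letters are the pairs $(a,\mu)\in\mathcal A\times\mathbb G$. On input $(a,\mu)$, the channel draws $(\alpha,\beta)$ uniformly from the orthogonal space $R_a^\perp$, and draws $U$ uniformly and independently from $\{0,\dots,p-1\}^D$. It outputs

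$$
0^{[\alpha]+p[U]}\;1\;0^{[\beta+\mu]},
$$

where $\beta+\mu$ is computed in $\mathbb G$. The claims on the table are immediate.

The output of $n$ letters is equivalent to the lengths of its $n+1$ possibly empty runs of zeros. Each digit of such a length is at most $p^2+p-2<B$, so nothing is carried between base-$B$ digits. Reducing the digits modulo $p$ gives the vectors

$$
Z_0=\alpha_1,\qquad Z_i=\beta_i+\mu_i+\alpha_{i+1}\quad(0<i<n),\qquad Z_n=\beta_n+\mu_n.
$$

The quotients of the digits by $p$ form a list $\mathbf V$ of $nD$ integers in $\{0,\dots,p\}$, since the last run has no quotient. Each of them is a different coordinate of one of the $U_i$, plus a zero or a one determined by the inputs and the pairs $(\alpha_i,\beta_i)$. Thus $\mathbf Y$ is equivalent to $(\mathbf Z,\mathbf V)$, and

$$
0\le I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)=I(\mathbf X;\mathbf V|\mathbf Z)\le nD\log(p+1)-nD\log p.
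$$

Given the input, $\mathbf Z$ is uniform on a coset of a subspace of $\mathbb G^{n+1}$. A sequence $\chi$ is orthogonal to that subspace exactly when $\alpha\cdot\chi_{i-1}+\beta\cdot\chi_i=0$ for all $i$ and all $(\alpha,\beta)\in R_{a_i}^\perp$. This says that $\chi$ is a trajectory, which is the duality of linear trellises [18]. Therefore

$$
H(\mathbf Z|\mathbf X=x)=\big[(n+1)D-\Delta(a_1\cdots a_n)\big]\log p.
$$

We always have $H(\mathbf Z)\le(n+1)D\log p$. For a fixed word $a_1\cdots a_n$ and independent uniform $\mu_i$, we also have $H(\mathbf Z)\ge nD\log p$. Dividing by $n$ and letting $n\to\infty$ gives (8). ∎

We now encode a satisfiability problem in $\Theta$. In one-in-three satisfiability, each clause has three literals, and exactly one of them must be true. By the sparsification lemma [19] and the linear-size reduction from 3-SAT [20], the ETH gives a constant $\zeta>0$ with the following property. Instances with at most $N$ variables and at most $N$ clauses cannot be decided in time $O(2^{\zeta N})$.

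**Lemma 7.** There is an absolute constant $A\ge1$ for which the following holds. Let $k\ge1$ and $b=\lceil\log_4(16k)\rceil$, and suppose that $k^2b\le2N$. From such an instance, one can construct a binary-output channel, with both the construction time and the table size at most $2^{AN/k}$. Moreover, there is an explicit number $C_0$, depending only on $N$ and $k$, such that $C\ge C_0$ if the instance is satisfiable, and $C\le C_0-N/(2k^2)$ otherwise.

Choose a prime $p$ with $4^b<p<2\cdot4^b$, and put $r=\lceil2N/(kb)\rceil$ and $h=\lceil k/2\rceil$. The assumption on $k$ gives

$$
r\ge k,\qquad hr\ge N/b,\qquad 4N/k\le r\log p\le12N/k.\tag{9}
$$

*From clauses to vectors.* As in the reduction of [21], divide the variables into $k$ groups of size at most $\lceil N/k\rceil$. Let $\mathcal A_t$ be the set of assignments to the $t$-th group, with the sets $\mathcal A_t$ regarded as disjoint. Divide the clauses into at most $hr$ bundles, each with at most $b$ clauses numbered from zero.

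For $a\in\mathcal A_t$, define $\nu_a\in\mathbb F_p^{hr}$ with one coordinate for each bundle and zeros elsewhere. The coordinate of a bundle is $\sum_j4^jn_j$, where $n_j$ counts the literals of its $j$-th clause that belong to group $t$ and are made true by $a$. When $t=1$, we subtract $\sum_j4^j$ from this coordinate.

A clause has at most three true literals, and $4^b<p$. Hence $(a_1,\dots,a_k)$ satisfies the instance exactly when $\sum_t\nu_{a_t}=0$.

*From vectors to linear maps.* Let $\mathbb K$ be the field with $p^r$ elements, and identify $\mathbb F_p^{hr}$ with $\mathbb K^h$. For $\nu=(\nu^{(0)},\dots,\nu^{(h-1)})$, define

$$
E_\nu(u)=\sum_{j<h}\nu^{(j)}u^{p^j},\qquad u\in\mathbb K.
$$

This is the rank-metric code of Delsarte [22] and Gabidulin [23]. The expression is $\mathbb F_p$-linear in both $\nu$ and $u$. If $\nu\ne0$, it has at most $p^{h-1}$ roots, so its kernel has dimension at most $h-1\le r/2$. Let

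$$
\kappa=\max_{a_1,\dots,a_k}\dim\ker\sum_{t=1}^kE_{\nu_{a_t}},\qquad a_t\in\mathcal A_t.
$$

Then $\kappa=r$ if the instance is satisfiable, and $\kappa\le r/2$ otherwise.

*From linear maps to trajectories.* Take $\mathbb G=\mathbb K^3$, so that $D=3r$. Let $\mathcal A$ be the union of the sets $\mathcal A_t$ and a separator $\#$. For $a\in\mathcal A_t$, define

$$
R_a=\Big\{\big((u,\,y,\,(t-1)u),\ (u,\,y+E_{\nu_a}(u),\,tu)\big):u,y\in\mathbb K\Big\}.
$$

For the separator, define

$$
R_\#=\Big\{\big((u,0,ku),\ (u',0,0)\big):u,u'\in\mathbb K\Big\}.
$$

The space $R_\#$ is a product, so the parts of a trajectory on the two sides of a separator can be chosen independently. Between two consecutive separators, a trajectory starts at $(u,0,0)$, is determined by $u$, and must end at $(u,0,ku)$.

Suppose that $u\ne0$. Since $p>k$, the third coordinate forces the intervening word to be $a_1\cdots a_k$ with $a_t\in\mathcal A_t$. The second coordinate then requires $\sum_tE_{\nu_{a_t}}(u)=0$. A word of this form thus contributes the dimension of that kernel, and any other word between consecutive separators contributes nothing. The two ends of the whole word contribute at most $D$ each. Hence $\Theta=\kappa/(k+1)$.

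We apply Lemma 6 and put $C_0=r\log p/(k+1)$. In the satisfiable case, $C\ge C_0$. Since $p>16k$ and $\log p>4$,

$$
3r\log(1+1/p)\le\frac{r}{2k}\le\frac{C_0}{4}.
$$

In the unsatisfiable case, therefore, $C\le3C_0/4$. By (9), $C_0/4\ge N/(2k^2)$. Finally, $|\mathcal A|\le k2^{\lceil N/k\rceil}+1$ and $k<p$, so (9) bounds the table size and the construction time by $2^{O(N/k)}$. ∎

We can now finish the proof of Theorem 3, with $\gamma=\zeta/(20A^2)$.

For (b), take $k=\lfloor L/(5A)\rfloor$, and suppose that $L$ is so large that $A/k\le\zeta/2$. Lemma 7 applies for all large $N$. The permitted error satisfies

$$
\frac{\log s}{L}\le\frac{N}{5k^2},
$$

which is less than half of the gap in the lemma. The approximation would therefore decide the instance. Since $L\le10Ak$, the total time would be $O(2^{AN/k}+2^{\gamma LAN/k})=O(2^{\zeta N/2})$, contrary to the choice of $\zeta$.

For (c), take $k=\lfloor\sqrt{N/\log N}\rfloor$. For large $N$, Lemma 7 applies and its gap is at least $\frac12\log N$, while $\log s\le2A\sqrt{N\log N}$. The permitted error is then at most $\frac15\log N$, again less than half of the gap. Moreover, $(\log s)^2/\log\log s\le8A^2N$. The total time would be $O(2^{\zeta N/2})$, which gives the same contradiction. ∎

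## VI. Discussions on the Results

Theorems 1 and 3(a) are compatible. The capacity can be approximated to any prescribed accuracy, but no accuracy computable from the table suffices to separate $C=3$ from $C>3$.

Parts (a) and (b) of Theorem 3 match up to the constant in the exponent. Parts (a) and (c) match in the same sense at error $\frac15\log\log s$. At an error of one bit, they place the time between $s^{\Omega(\log s/\log\log s)}$ and $s^{O(\log s)}$, the lower bound being conditional on the ETH. By contrast, the BAA reaches this accuracy in polynomial time when there are no synchronization errors.

All three theorems concern methods that apply to a class of channels. They do not exclude a formula or a faster algorithm for the binary deletion channel, but such a result would have to use properties that other synchronization channels lack. The channels of Theorem 1 have outputs of unbounded length. Those of Theorem 3 have both growing input alphabets and growing output lengths. We do not know whether Theorem 1 holds with two input letters.

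A similar remark applies to Conjecture 1 of [5], one part of which states that $F_L/L$ is nonincreasing for the deletion channel. The motivation given there is that longer blocks reveal less side information per letter. That principle fails in Dobrushin's class. Consider the deterministic channel whose $m+1$ letters produce the strings $0,00,\dots,0^m$, and $1$. Two letters produce exactly $4m$ distinct outputs, while three letters produce at least $m^2$. Thus $F_3/3>F_2/2$ for $m>64$. We leave the conjecture open for the deletion channel.

## VII. A Simple Monotonicity Result

In this section, we settle the other conjecture of [5]. Let $\tilde f(L,1)$ be the capacity of the channel that deletes exactly one of $L$ input bits, at a uniformly random position. Let $\tilde\alpha(L,1)=L-1-\tilde f(L,1)$. Conjecture 2 of [5] states that $\tilde\alpha(L,1)$ is nondecreasing in $L$, and that paper proves $\tilde\alpha(nL,1)\ge\tilde\alpha(L,1)$ for positive integers $n$.

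**Theorem 4.** For every $L\ge1$, we have $\tilde\alpha(L+1,1)\ge\tilde\alpha(L,1)$. The inequality is strict for $L\ge2$.

The idea is to use the optimal output for length $L+1$ as an input for length $L$. Let $\mathbf X$ achieve $\tilde f(L+1,1)$, and let $I_1,I_2$ be a uniformly random ordered pair of distinct positions. Let $\mathbf Y$ be obtained by deleting position $I_1$, and $\mathbf Z$ by deleting both positions. Then $\mathbf Y\to\mathbf Z$ is the channel of length $L$.

This channel maps the uniform distribution to the uniform distribution. Data processing for relative entropy gives $L-1-H(\mathbf Z)\le L-H(\mathbf Y)$, that is,

$$
H(\mathbf Z)\ge H(\mathbf Y)-1.\tag{10}
$$

Let $J_1$ and $J_2$ be the indices of the runs of $\mathbf X$ that contain $I_1$ and $I_2$. Two single deletions from a word give the same result exactly when they lie in the same run. Thus $H(\mathbf Y|\mathbf X)=H(J_1|\mathbf X)=H(J_2|\mathbf X)$. Given $\mathbf X$ and $I_1$, the word $\mathbf Z$ is a function of $J_2$. Consequently,

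$$
H(\mathbf Z|\mathbf Y)=H(\mathbf Z|\mathbf X,I_1)\le H(J_2|\mathbf X,I_1)\le H(J_2|\mathbf X)=H(\mathbf Y|\mathbf X).\tag{11}
$$

Combining (10) and (11), we obtain $\tilde f(L,1)\ge I(\mathbf Y;\mathbf Z)\ge\tilde f(L+1,1)-1$, which is the claimed inequality.

If a word has at least two runs, then $J_2$ and $I_1$ are dependent given that word, because the positions are drawn without replacement. The second inequality in (11) is therefore strict unless $\mathbf X$ is supported on the two constant words. In that remaining case, $\tilde f(L+1,1)\le1<\tilde f(L,1)+1$ for $L\ge2$. ∎

The third upper bound of [5] equals $1-[1+\tilde\alpha(L,1)]\,d+O(d^2)$ as the deletion probability $d$ tends to zero with $L$ fixed. Theorem 4 shows that its slope at $d=0$ improves with every increase of $L\ge2$.

## VIII. Conclusions

We have shown that the capacity of memoryless synchronization channels has undecidable thresholds and admits no finite-letter formula, already for eight noiseless letters and one noisy letter. Under the ETH, and for channels with unrestricted input alphabets, the block method of Fertonani and Duman is optimal up to a constant in the exponent, at the accuracies specified in Theorem 3(b) and (c). All of these results come from storing a state in the offset between two parsings of the output. Whether independent deletions of binary symbols can store enough to cause similar obstacles remains open.
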